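\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\sol}{\mathcal{S}}
\newcommand{\face}[2]{\mathcal{F}(#1,#2)}
\newcommand{\eqdef}{:=}
\DeclareMathOperator{\epi}{epi}

\title{A Splitting Approach to the Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duval's representer theorem bounds the dimension of the face that a solution
of a convex inverse problem occupies in a level set of the regularizer. We give
a short, self-contained proof of the full statement. Once the measurements are
treated as a separate variable, its three bounds follow from one application of
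the rank--nullity theorem. The same count covers level sets containing lines.
\end{abstract}

\maketitle

Many methods for reconstructing a signal from $M$ linear measurements amount to
solving
\begin{equation}\label{eq:P}
  \min_{u\in V}\ R(u)+f(\Phi u). \tag{$\mathcal{P}$}
\end{equation}
Here $\Phi$ is a linear map from a real vector space $V$ to $\RR^M$, and both
the regularizer $R:V\to\RR\cup\{+\infty\}$ and the fidelity term
$f:\RR^M\to\RR\cup\{+\infty\}$ are convex. We write $\sol$ for the set of
solutions.

A representer theorem expresses certain points of $\sol$ through a few
\emph{atoms}, namely extreme points, or points in extreme rays, of a level set
of $R$. The main task is to show that such a solution lies in a face of small
dimension of that level set. Duval~\cite{Duv21} obtained sharp bounds on this
dimension by studying how the epigraph of $R$ meets a hypograph built from
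$f\circ\Phi$.

This note proves the same bounds more simply. We look at a single level set,
that of $R(u)+f(w)$, and at a single linear map, $(u,w)\mapsto\Phi u-w$.

\section{Related works and main theorem}

\subsection{Representer theorems.}
The model result is due to Fisher and Jerome~\cite{FJ75}: when the total
variation of a measure is minimized under $M$ moment constraints, each extreme
solution consists of at most $M$ Dirac masses. Its geometric counterpart is the
theorem of Dubins~\cite{Dub62} and Klee~\cite{Kle63} on sections of a convex
set by an affine space of codimension $M$, which gives $M+1$ atoms. Henrion,
Kru\v{z}\'ik and Weis~\cite[Th.~2.6 and Prop.~3.2]{HKW26} recently gave a short
proof of that bound by restricting the constraint map to a minimal face, as we
shall do.

For a convex regularizer under the constraint $\Phi u=y$, Boyer et
al.~\cite[Th.~1]{BCC19} showed that optimality saves one dimension at any
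solution $p$ with $R(p)>\inf R$; see~\cite{BC20} for an independent result on
seminorms. They treat a general $f$ by freezing $\Phi u$ at the value $\Phi p$,
which discards the geometry of $f$.

Duval's theorem takes that geometry into account. The only earlier proof of it
that we know is the original one~\cite[Sec.~2]{Duv21}. It uses rules for the
faces of intersections, products and affine images, lifts $\sol$ to the graph
of $R$, and transports faces along a complement of $\ker\Phi$. It then proves
two codimension estimates and combines them according to whether each of two
faces is horizontal or oblique.

Our observation is that, if $w=\Phi u$ is kept as a variable, the general
theorem reduces to the equality-constrained case, and that this case takes only
a few lines. Of the steps just listed, we retain only the convex combination
behind the second estimate of~\cite[Lemma~2]{Duv21}. The splitting of variables
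itself is a classical device in optimization (see, e.g.,~\cite{GM76}).

\subsection{Main theorem.}
We write $\{R\le r\}$ for the set of $u\in V$ with $R(u)\le r$, and likewise
for other functions. Faces and double obliqueness are defined in
Section~\ref{sec:faces}. Informally, the latter says that $R$ near $p$, and $f$
near $\Phi p$, are each affine with nonzero slope along some line.

\begin{theorem}[{\cite[Th.~1]{Duv21}}]\label{thm:main}
Let $p$ be a solution to~\eqref{eq:P} of finite value which lies in a face of
$\sol$ of dimension $j<+\infty$. Let $\ell$ be the dimension of the minimal
face of $\Phi p$ in $\{f\le f(\Phi p)\}$. Then the minimal face of $p$ in
$\{R\le R(p)\}$ has dimension at most
\begin{equation}\label{eq:k}
  k\eqdef M-\ell+j-\varepsilon-\delta,
\end{equation}
where $\varepsilon,\delta\in\{0,1\}$ are defined by
\begin{align*}
  \varepsilon=1 &\iff R(p)>\inf R\ \text{ or }\ f(\Phi p)>\inf f,\\
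  \delta=1 &\iff p\text{ satisfies the double obliqueness condition.}
\end{align*}
Moreover, $\delta=1$ implies $\varepsilon=1$, so that $k=M-\ell+j-2$ in that
case.
\end{theorem}

The description of $p$ by atoms follows.

\begin{corollary}[{\cite[Cor.~1]{Duv21}}]\label{cor:atoms}
Suppose in addition that $\{R\le R(p)\}$ is linearly closed and contains no
line. Then $p$ is a convex combination either of at most $k+1$ extreme points
of that set, or of at most $k$ points taken from its extreme points and extreme
rays.
\end{corollary}

\begin{rem}
In~\cite{Duv21}, Theorem~\ref{thm:main} is stated with the two hypotheses of
Corollary~\ref{cor:atoms} and with $\Phi$ surjective. The proof below needs
none of these three assumptions.
\end{rem}

\section{Proof of the main result}

\subsection{Reminder on faces.}\label{sec:faces}
We use the terminology of~\cite{Dub62,Duv21}. Let $C$ be a convex subset of a
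real vector space. A \emph{face} of $C$ is a convex set $F\subseteq C$ which
contains every open interval of $C$ that it meets. Its dimension is that of its
affine hull. The faces which are points or open half-lines are the
\emph{extreme points} and the \emph{extreme rays}. The faces containing a given
$x\in C$ intersect in a face $\face{x}{C}$, the \emph{minimal face} of $x$. The
set $C$ is \emph{linearly closed} if it meets each line in a closed set.

When $0\in C$, we consider the set of two-sided directions
\[
  D(C)\eqdef\{v : tv\in C\text{ for all real $t$ with $|t|$ small enough}\}.
\]
The following fact is standard (see~\cite[Sec.~4]{Wei24}).

\begin{lemma}\label{lem:face}
If $C$ is convex and $0\in C$, then $D(C)$ is the linear span of $\face{0}{C}$,
and $C\cap D(C)$ is a face of $C$.
\end{lemma}

\begin{proof}
The cone $\Gamma\eqdef\RR_+C$ is convex, so $D(C)=\Gamma\cap(-\Gamma)$ is a
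subspace. If $x=\lambda y+(1-\lambda)z\in D(C)$ with $y,z\in C$ and
$0<\lambda<1$, then $-\lambda y=-x+(1-\lambda)z\in\Gamma$, whence $y\in D(C)$.
Thus $C\cap D(C)$ is a face, and it contains $\face{0}{C}$. Conversely, each
nonzero $v\in D(C)$ directs an open interval of $C$ through $0$, and that
interval lies in $\face{0}{C}$.
\end{proof}

\begin{definition}\label{def:oblique}
A convex function $g$, finite at $x$, is \emph{oblique} at $x$ if the last
coordinate is not constant on the minimal face of $(x,g(x))$ in
$\epi g\eqdef\{(y,r): g(y)\le r\}$. The \emph{double obliqueness condition}
holds at $p$ if $R$ is oblique at $p$ and $f$ is oblique at $\Phi p$.
\end{definition}

This is~\cite[Def.~1]{Duv21}. There, the condition on $f$ is written with the
hypograph of $t^\star-f$, where $t^\star$ is the optimal value. The reflection
$(w,r)\mapsto(w,t^\star-r)$ turns that hypograph into $\epi f$.

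\subsection{Splitting reformulation.}\label{sec:split}
After replacing $R$ with $R(p+\cdot)-R(p)$ and $f$ with
$f(\Phi p+\cdot)-f(\Phi p)$, we have $p=0$ and $R(0)=f(0)=0$. On
$V\times\RR^M$, define a convex function and a linear map by
\[
  G(u,w)\eqdef R(u)+f(w),\qquad A(u,w)\eqdef\Phi u-w\in\RR^M.
\]
Since $0$ solves~\eqref{eq:P},
\begin{equation}\label{eq:opt}
  G\ge0\ \text{ on }\ker A,\qquad\text{and}\qquad
  \sol=\{u: G(u,\Phi u)\le0\}.
\end{equation}
Consider the subspaces
\[
  E\eqdef D(\{R\le0\}),\qquad H\eqdef D(\{f\le0\}),\qquad
  L\eqdef D(\{G\le0\}).
\]
By Lemma~\ref{lem:face}, we know that $\dim H=\ell$ and $\dim D(\sol)\le j$,
and we have to show that $\dim E\le k$.

\subsection{Conclusion of the proof of Theorem~\ref{thm:main}.}
\label{sec:count}
We examine the kernel, the range and the domain of the restriction of $A$
to~$L$.

\smallskip
\emph{The kernel has dimension at most $j$.} Indeed, by~\eqref{eq:opt},
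\[
  L\cap\ker A=\{(u,\Phi u): u\in D(\sol)\}.
\]

\smallskip
\emph{The range has dimension at most $M-\varepsilon$.} If $\varepsilon=1$,
then $G(z)<0$ for some $z$ of the form $(u,0)$ or $(0,w)$. Suppose that
$Ax=-Az$ for some $x\in L$, and choose $t>0$ with $G(tx)\le0$. Then
$x+z\in\ker A$ and
\[
  G\Big(\frac{t(x+z)}{1+t}\Big)\le\frac{G(tx)+t\,G(z)}{1+t}<0,
\]
contrary to~\eqref{eq:opt}. Hence $A(L)\ne\RR^M$.

\smallskip
\emph{The domain has dimension at least $\dim E+\ell+\delta$.} By the
definition of $G$, we have $E\times H\subseteq L$. If $\delta=1$, then by
Lemma~\ref{lem:face} the subspaces $D(\epi R)$ and $D(\epi f)$ contain vectors
$(a,1)$ and $(b,-1)$ respectively. This means that
\[
  R(ta)\le t\quad\text{and}\quad f(tb)\le-t
  \qquad\text{for all small $|t|$}.
\]
Adding the two inequalities gives $(a,b)\in L$. For small $t>0$, convexity
gives $R(ta)\ge-R(-ta)\ge t>0$, so $(a,b)\notin E\times H$. Also $R(-ta)<0$, so
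$\varepsilon=1$.

\smallskip
The rank--nullity theorem now yields
\begin{equation}\label{eq:count}
  \dim E+\ell+\delta\ \le\ \dim L\ \le\ j+M-\varepsilon,
\end{equation}
that is, $\dim E\le k$. \qed

\begin{rem}
The right inequality in~\eqref{eq:count} is the bound of~\cite[Th.~1 and
Rem.~2]{BCC19} for the minimization of $G$ on $\ker A$, proved here with no
assumption on $\{G\le0\}$. The left inequality supplies Duval's corrections
$\ell$ and $\delta$. The alternative which defines $\varepsilon$ is just the
condition $G(0)>\inf G$.
\end{rem}

\subsection{Proof of Corollary~\ref{cor:atoms}.}\label{sec:atoms}
As in~\cite{BCC19,Duv21}, we use the Carath\'eodory--Klee
theorem~\cite[Th.~3]{Kle63}: \emph{in a closed convex set of dimension at most
$k<+\infty$ containing no line, every point is a convex combination of at most
$k+1$ extreme points, or of at most $k$ points, each of which is extreme or
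lies in an extreme ray.}

Let $C\eqdef\{R\le0\}$. The face $F\eqdef C\cap D(C)$ contains $p=0$, has
dimension at most $k$, contains no line and is linearly closed. It is therefore
closed in $D(C)$, because in finite dimension every point in the closure of a
convex set can be reached along a segment from its relative
interior~\cite[Th.~6.1 and~6.2]{Roc70}. So the Carath\'eodory--Klee theorem
applies to $F$. An open interval of $C$ which meets $F$ lies in $F$, hence the
extreme points and rays of $F$ are extreme in $C$. \qed

\section{Level sets containing lines}

When $C\eqdef\{R\le R(p)\}$ contains lines, as in spline problems, the atoms
are sought modulo the \emph{lineality space}
$K\eqdef\{v: C+\RR v\subseteq C\}$. Put $K_0\eqdef K\cap\ker\Phi$ and
$d\eqdef\dim\Phi(K)$, and let $\pi_K$, $\pi_{K_0}$ be the quotient maps.

\begin{theorem}[{\cite[Th.~2]{Duv21}}]\label{thm:lines}
Let $p$ be a solution to~\eqref{eq:P} of finite value such that
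$j\eqdef\dim\pi_{K_0}(\face{p}{\sol})$ is finite, and define $k$
by~\eqref{eq:k} with this $j$. Then the minimal face of $\pi_K(p)$ in
$\pi_K(C)$ has dimension at most $k-d$. If $C$ is linearly closed, the
conclusion of Corollary~\ref{cor:atoms} holds for $\pi_K(p)$ in $\pi_K(C)$,
with $k-d$ in place of $k$.
\end{theorem}

\begin{proof}
Normalize as in Section~\ref{sec:split}. Since $K\subseteq E$, the subspace
$K_0\times\{0\}$ lies in $(E\times H)\cap\ker A$, so $A$ induces a map on
$L/(K_0\times\{0\})$. Its range is $A(L)$, and its kernel is isomorphic to
$D(\sol)/K_0$, which has dimension $j$. The count of Section~\ref{sec:count}
becomes
\[
  \dim(E/K_0)+\ell+\delta\le j+M-\varepsilon.
\]
As $\dim(K/K_0)=d$, we get $\dim(E/K)\le k-d$. Finally,
$\pi_K(v)\in\pi_K(C)$ if and only if $v\in C$, so $D(\pi_K(C))=E/K$. This
proves the first claim.

If $C$ is linearly closed, the same equivalence shows that $\pi_K(C)$ is too,
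and that any line in $\pi_K(C)$ lifts to a line $x+\RR v\subseteq C$ with
$v\notin K$. Given such a line, for $c\in C$, $s\in\RR$ and $0<\lambda\le1$ we
would have
\[
  c+sv+\lambda(x-c)=(1-\lambda)c+\lambda\big(x+\tfrac{s}{\lambda}v\big)\in C.
\]
Letting $\lambda\to0$ gives $v\in K$, a contradiction. Thus $\pi_K(C)$ contains
no line, and the argument of Section~\ref{sec:atoms} applies to it.
\end{proof}

\section{Is the count tight?}

\subsection{The three bounds.}
Duval points out that each case of Theorem~\ref{thm:main} is
sharp~\cite[Sec.~4.1]{Duv21}. For explicit examples, take $V=\RR^M$,
$\Phi=\mathrm{Id}$ and $p=0$, and let $\chi$ equal $0$ on $[-1,1]^M$ and
$+\infty$ elsewhere:
\[
\begin{array}{cc|cccc|c}
  R(u) & f(w) & \varepsilon & \delta & \ell & j & \dim E=k\\ \hline
  \chi(u)     & 0      & 0 & 0 & M   & M   & M\\
  \chi(u)+u_1 & 2|w_1| & 1 & 0 & M-1 & M-1 & M-1\\
  \chi(u)+u_1 & -w_1   & 1 & 1 & M-1 & M   & M-1
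\end{array}
\]

\subsection{An exact formula.}
For a given problem, once $j$ is chosen minimal, the only possible loss is in
the estimate of the range. We keep the notation of Sections~\ref{sec:split}
and~\ref{sec:count}.

\begin{proposition}
If $j=\dim\face{p}{\sol}$ in Theorem~\ref{thm:main}, then
\[
  \dim E=\dim A(L)-\ell+j-\delta.
\]
\end{proposition}

\begin{proof}
The kernel now has dimension exactly $j$, so it suffices to show that the left
inequality in~\eqref{eq:count} is an equality. Let $(u,w)\in L$. The convex
function $t\mapsto R(tu)+f(tw)$ is nonpositive near $0$ and vanishes at $0$,
hence it vanishes near $0$. Both summands are then affine there, so that
$R(tu)=\sigma t$ and $f(tw)=-\sigma t$ for some $\sigma\in\RR$. If $\sigma=0$,
then $(u,w)\in E\times H$. Otherwise, the vectors $(u,\sigma)\in D(\epi R)$ and
$(w,-\sigma)\in D(\epi f)$ show that $\delta=1$. Subtracting $\sigma(a,1)$ and
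$\sigma(b,-1)$ from them, we obtain $(u,w)-\sigma(a,b)\in E\times H$.
\end{proof}

\section{Conclusion}
Duval's theorem is a rank--nullity count for the map $(u,w)\mapsto\Phi u-w$ on
the span of one face of a level set of $R(u)+f(w)$. The solution set gives the
kernel, optimality restricts the range, and the faces attached to $R$ and $f$
make up the domain, with one more direction when two slopes can cancel.

\end{document}
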